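# Finding a budget balancing order in the sequential pivotal mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the sequential pivotal mechanism for the public project problem with $n$ players, cost $c$ and equal cost shares. Apt and Estévez-Fernández showed that in a suitable order the players can avoid all taxes by using optimal strategies, that is, strategies that are best responses when the later announcements are held fixed. However, this order depends on the private types. We ask whether the players can find it themselves, when each of them speaks only once but may choose when to do so. We show that they can. Each player computes a waiting time from his own type and the earlier announcements, and no tax is ever paid. The waiting times are computed $1+\lceil\log_2(n-1)\rceil$ times, and we prove that for deterministic protocols and optimal strategies this is the exact minimum. In the same model, if only finitely many waiting times are available, then the worst-case total tax is at least $\frac{n-1}{n}c$, its value in the simultaneous mechanism.

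## 1 Introduction

### 1.1 Motivation

The pivotal mechanism [7] decides efficiently whether to carry out a public project, and it makes truth-telling a dominant strategy. Its taxes are lost to the players, and no mechanism with these two properties balances the budget, see [8].

Apt and Estévez-Fernández [3] observed that the loss can be reduced when the players announce their types one after another. A player who already knows which decision is efficient can exaggerate in its favour. This costs him nothing and lowers the taxes of the others. They proved that for every vector of types there is an order in which such strategies remove all taxes.

Their proof puts a non-pivotal player last, and to identify him it uses all the types. These are precisely what the mechanism is supposed to elicit. A random order is a poor substitute: for some types only one player in $n$ is suitable, and for large $n$ the expected total tax is then close to the whole cost of the project.

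In a meeting, however, people can decide for themselves when to speak. We ask whether this freedom suffices to reach a budget balancing order. The difficulty is that there is no preliminary communication. A player reveals his type only by making his one announcement, and after that he can no longer be the last.

### 1.2 Contributions

We study deterministic *timing protocols*. Each player who has not yet spoken computes from his own type a time at which to speak. After an announcement the protocol may ask the remaining players to compute new times. The *depth* of a protocol is the largest number of such computations in a run, the first one included. The taxes are those of the pivotal mechanism with equal cost shares, and the announcements have to be optimal in the sense of [3].

We establish the following results in this model.

- There is a protocol under which the socially optimal strategy of [3] always yields an efficient decision and no taxes. Its depth is $1+\lceil\log_2(n-1)\rceil$.
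- For every $n\ge2$, no protocol of smaller depth always balances the budget. This holds for all optimal strategies, and for waiting times that depend in an arbitrary way on the player and his type.
- With depth $r\ge2$ the total tax can be kept below $c/(2^{r-2}+1)$, whatever the number of players.
- If the depth is 1 and $n\ge3$, or if the times come from a finite set, then the worst-case total tax is no smaller than in the simultaneous mechanism.

We also show that, unless the types sum to exactly $c$, no group of players can gain in our protocol by speaking at other times or by switching to other optimal strategies. As in [3], the restriction to optimal strategies is essential.

### 1.3 Related work

The closest work is [3], from which we take the mechanism, the notion of optimality, the announcement strategy and the idea of a non-pivotal last player. In [3], in its precursor [2], and in the study of sequential bidding in [4], the players have no influence on the order.

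A different approach keeps the simultaneous setting and changes the taxes. In [1] it was shown that no feasible Groves mechanism for our problem welfare dominates the pivotal one. Worst-case guarantees were first studied in [12]. Recently Guo [9] constructed feasible Groves mechanisms that retain a fraction $1-O(1/\log\log n)$ of the first-best welfare. These mechanisms have dominant strategies and necessarily lose some welfare. We use the weaker incentive notion of [3] and lose none. Balanced sequential mechanisms outside the Groves family were proposed in [10].

Selecting a player by repeated elimination is a known idea. In the deferred-acceptance auctions of [11] bidders are removed according to scores that depend on their own bids and on the bids of those removed earlier. The priority algorithms of [6] process their input in an order that is either fixed once or recomputed at each step. Depth interpolates between these two cases. Our lower bound follows the general pattern used for priority algorithms, in which an adversary gradually narrows the set of possible inputs.

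Finally, timing as a carrier of private information appears in the volunteering game of [5] and in the voting model of [13]. In [14] an ascending auction in effect determines who contributes last to a public good, and the good is then provided with probability zero. We know of no earlier work in which the players choose their order in the pivotal mechanism.

### 1.4 Plan of the paper

Section 2 recalls the public project problem, and Section 3 introduces timing protocols. Section 4 presents our protocol and the bounds on depth and on taxes. Section 5 discusses incentives, and Section 6 lists some open problems. The proofs not given in the text are in the Appendix.

## 2 Preliminaries

There are $n\ge2$ players and a project of cost $c>0$. Player $i$ has a private ***type*** $\theta_i\in[0,c]$. The decision is $d=1$ if the project takes place and $d=0$ if it is cancelled, and player $i$ values it at $d(\theta_i-\frac cn)$. We write

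$$w_i:=\theta_i-\frac cn,\qquad T:=\sum_{i=1}^n w_i=\sum_{i=1}^n\theta_i-c,$$

and call $w_i$ the ***net value*** of player $i$. A decision is ***efficient*** if it maximizes $dT$.

In the ***pivotal mechanism*** each player $i$ announces some $x_i\in[0,c]$. The decision $f(x)$ is 1 if $\sum_i x_i\ge c$ and 0 otherwise. Player $i$ pays the tax

$$
\begin{cases}
\max\big(0,\ \frac{n-1}{n}c-\sum_{j\ne i}x_j\big)&\text{if } f(x)=1,\\[2pt]
\max\big(0,\ \sum_{j\ne i}x_j-\frac{n-1}{n}c\big)&\text{if } f(x)=0.
\end{cases}
\tag{1}
$$

His ***final utility***, which is his value minus his tax, equals

$$f(x)\Big(\theta_i+\sum_{j\ne i}x_j-c\Big)-\max\Big(0,\ \sum_{j\ne i}x_j-\frac{n-1}{n}c\Big).\tag{2}$$

All taxes are non-negative, so the budget is balanced exactly when nobody pays. The following fact serves as a benchmark.

**Note 1.** *Under truth-telling the maximum over $\theta$ of the total tax is $\frac{n-1}{n}c$.*

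We define the ***exposure*** of player $i$ by

$$
e_i:=\begin{cases}
\max(0,\ w_i-T)&\text{if }T>0,\\
0&\text{if }T=0,\\
\max(0,\ T-w_i)&\text{if }T<0.
\end{cases}
$$

For $T\ne0$ this is his tax under truth-telling. We call him ***exposed*** if $e_i>0$, that is, if $0<T<w_i$ or $w_i<T<0$. Since the average net value is $T/n$, a player with the lowest type is not exposed when $T\ge0$, and a player with the highest type is not exposed when $T\le0$.

## 3 Timing protocols

The players speak one at a time, each exactly once. A player who has not yet spoken is ***silent***.

A ***schedule*** assigns to each silent player $i$ a function $\tau_i:[0,c]\to\mathbb R$. While it is in force, the next speaker is the silent player with the least ***time*** $\tau_i(\theta_i)$, with ties broken in favour of the lower index. Only the order of the times matters, so they can be rescaled to lie in $(0,1)$. A schedule can therefore be carried out with a common clock, each player waiting until his own time comes.

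A ***history*** lists the players who have spoken, with their times and announcements. A ***protocol*** specifies an initial schedule. After each announcement it decides, as a function of the history, whether to keep the current schedule or to ***reset***, that is, to replace it by a new one. The ***depth*** of a protocol is the largest number of schedules used in a run. For example, a fixed order is a protocol of depth 1 in which the functions $\tau_i$ are constant.

A ***strategy*** of player $i$ determines his announcement from his type and the history that precedes it. Following [3], we call it ***optimal*** if this announcement always maximizes (2), given the earlier announcements, for every fixed vector of announcements of the other silent players. In particular, an optimal strategy does not rely on the others keeping to the schedule.

Below, $S$ denotes the sum of the announcements made so far. The first lemma describes what all optimal strategies have in common. Its part (i) is a restatement of part of [3, Lemma 3].

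**Lemma 1.** *Suppose that the players speak in any order and use optimal strategies.*

(i) *If player $i$ is not last, then $\min(x_i,c-S)=\min(\theta_i,c-S)$. In particular, he is truthful when $S+\theta_i<c$.*

(ii) *If $T\neq0$, then the decision is $f(\theta)$.*

(iii) *If the last player $\ell$ is exposed, then he pays $e_\ell$.*

For the positive results we use the socially optimal strategy of [3, Theorem 4], which we denote by $s^*$:

$$
x_i:=\begin{cases}
\theta_i&\text{if $i$ is not last and } S+\theta_i<c,\\
0&\text{if $i$ is last and } S+\theta_i<c,\\
0&\text{if $i$ is last, } S+\theta_i=c \text{ and } \theta_i>\frac cn,\\
c&\text{otherwise.}
\end{cases}
$$

It is optimal by (2), since it leads to the same decision as truth-telling unless the coefficient of $f(x)$ is zero. The next lemma adapts the argument of [3, Theorem 3] to this strategy.

**Lemma 2.** *Suppose that the players speak in any order and use $s^*$. Let $\ell$ be the last player.*

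(i) *If a player other than $\ell$ announces $c$, then nobody pays a tax. Otherwise all players other than $\ell$ are truthful.*

(ii) *If $e_\ell=0$, then nobody pays a tax. If $T>0$, then the total tax is at most $e_\ell$.*

So the task of a protocol is to keep an unexposed player silent until the end. Which players are exposed depends on the sign of $T$, and initially this sign is in general unknown to everybody.

## 4 Budget balancing protocols

The ***halving protocol*** is defined as follows. Suppose that a schedule has to be chosen and that $k\ge2$ players are silent. Put

$$Z:=S-(n-k)\frac cn,\qquad b:=\max\Big(1,\Big\lfloor\frac{k-1}{2}\Big\rfloor\Big),\qquad a:=-\frac{Z}{2b}.$$

Thus $Z$ is the sum of the net values announced so far.

- If $k\ge3$, use the times $|w_i-a|$, and reset after $b$ announcements.
- If $k=2$, use the times $-|w_i-a|$.

In words, just under half of the silent players speak, namely those whose net values are *closest* to $a$. Between the last two players the rule is reversed, and the one *farther* from $a$ speaks first. The protocol rests on the following invariant.

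**Lemma 3.** *Suppose that the halving protocol chooses a schedule when the set of silent players is $K$, and that all earlier announcements were truthful. Let $R\subset K$ be the set of players who are still silent $b$ announcements later. Then*
$$\min_{i\in R}e_i=\min_{i\in K}e_i.$$

**Theorem 1.** *Let $n\ge2$, and suppose that the players follow the halving protocol and use $s^*$. Then for all $\theta\in[0,c]^n$ the decision is efficient and nobody pays a tax. The depth of the protocol is $1+\lceil\log_2(n-1)\rceil$.*

**Proof.** For $T\ne0$ efficiency follows from Lemma 1(ii), and for $T=0$ both decisions are efficient. By Lemma 2(i) we may assume that the first $n-1$ announcements are truthful. Initially some player is not exposed, so by Lemma 3 the last player is not exposed. By Lemma 2(ii) nobody pays.

Each schedule with $k\ge3$ replaces $k-1$ by $\lceil(k-1)/2\rceil$. So two silent players remain after $\lceil\log_2(n-1)\rceil$ schedules, and one further schedule orders them. □

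**Example 1.** Let $c=500$ and consider the five players of Table 1. Here $T=-5$ and everybody except E is exposed, so E has to be last. The three schedules are centred at the types $\frac cn+a=100$, $120$ and $140$. The players speak in the order A, B, C, D, E, and the total tax drops from 130 to 0.

| player | type | tax under truth-telling | distance to 100 | distance to 120 | distance to 140 | announcement | tax |
|---|---|---|---|---|---|---|---|
| A | 90 | 5 | **10** | | | 90 | 0 |
| B | 70 | 25 | **30** | | | 70 | 0 |
| C | 60 | 35 | 40 | **60** | | 60 | 0 |
| D | 30 | 65 | 70 | 90 | **110** | 30 | 0 |
| E | 245 | 0 | 145 | 125 | 105 | 0 | 0 |

*Table 1. The halving protocol. Bold entries mark the players selected by each schedule.*

Now raise the type of E to 255. Then $T=5$, and E is the only player who must *not* be last. The first three announcements do not change. But the distance of E to 140 becomes 115, so he speaks before D. Then D announces 500, and the project takes place without taxes. □

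One may hope to save some resets by treating the players differently, by using non-monotone times, or by choosing the moments of the resets adaptively. Our main result is that not even one reset can be saved.

**Theorem 2.** *Let $n\ge2$. Suppose that a protocol and a vector of optimal strategies balance the budget for all $\theta\in[0,c]^n$. Then the depth of the protocol is at least $1+\lceil\log_2(n-1)\rceil$.*

The proof maintains a situation in which each silent player may still have any sufficiently large net value, of either sign. A schedule cannot then begin with a very large net value, because the remaining players could narrowly outweigh it and would all be exposed. This allows us to find a scale at which the schedule proceeds gradually. At that scale we construct types for which the silent players are all exposed as soon as at most half of the players, rounded up, have spoken. The protocol has to reset before this happens, and the argument is repeated at a larger scale.

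Next we consider what can be achieved with fewer resources. The ***worst-case tax*** of a protocol and a vector of strategies is the supremum of the total tax over all $\theta$.

**Theorem 3.** *For all $n\ge2$ and $r\ge2$ there is a protocol of depth at most $r$ under which $s^*$ always yields an efficient decision and a total tax below $c/(2^{r-2}+1)$.*

So the depth needed to keep the taxes below a given fraction of $c$ does not grow with $n$. On the other hand, any improvement on the bound of Note 1 requires infinitely many times and, for $n\ge3$, at least one reset.

**Theorem 4.** *Consider a protocol and a vector of optimal strategies. The worst-case tax is at least $\frac{n-1}{n}c$ in each of the following cases:*

(i) *$n\ge3$ and the protocol has depth 1;*

(ii) *$n\geq2$ and all schedules of the protocol take their values in one finite set.*

Case (ii) covers protocols that proceed in a bounded number of discrete rounds, even if they reset after every announcement.

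The proof uses types close to $(c,0,\dots,0)$, and these also show the weakness of a uniformly random order. Take $\theta=(c-\varepsilon,0,\dots,0)$ with $0<\varepsilon<\frac cn$. Whenever player 1 is not last, he is truthful and the project is cancelled, so each other player pays at least $\frac cn-\varepsilon$. Hence the supremum of the expected total tax is at least $(\frac{n-1}{n})^2c$.

## 5 Comments on incentives

Since the types are private, nobody can check that a player speaks at his prescribed time. The following result shows that, within the class of optimal strategies, he has no reason to do otherwise.

**Theorem 5.** *Suppose that $\sum_i\theta_i\ne c$. Under the halving protocol and $s^*$, each player obtains the highest final utility that he can obtain under any order and any vector of optimal strategies. In particular, no member of a coalition gains when the coalition changes its times or switches to other optimal strategies.*

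**Proof.** By Lemma 1(ii) the decision is $f(\theta)$ for every order and all optimal strategies. Taxes are non-negative, so player $i$ obtains at most $f(\theta)w_i$. By Theorem 1 he obtains exactly this amount. □

When $\sum_i\theta_i=c$ the protocol still maximizes the social welfare. But then both decisions are efficient and the choice made by $s^*$ depends on the order, so a player may prefer another position.

Deviations to non-optimal strategies can be profitable, as already noted in [3] for a fixed order. If $T<0$ and $w_i>0$, then player $i$ can speak first and announce $c$. The others, using $s^*$, then remove his tax. Some such deviation must exist under any protocol that is always efficient and budget balanced. Otherwise the revelation principle would turn it into an efficient, budget balanced and incentive compatible direct mechanism.

## 6 Concluding remarks

We showed that the budget balancing order of [3] can be reached without anybody knowing the types in advance, and we determined exactly how often the waiting times have to be computed.

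Three questions remain open. First, we do not know whether the rate $2^{-r}$ in Theorem 3 is the best possible, since the taxes exhibited in the proof of Theorem 2 are very small. Second, our lower bounds concern deterministic protocols, and randomization may reduce the expected tax at a given depth. Third, one could weaken optimality by letting a player disregard the types that the silence of the others has ruled out. Theorems 1 and 3 would remain valid, but our proofs of the lower bounds would not apply.

## Appendix

**Proof of Note 1.** Suppose that somebody pays a tax. Then some net value is positive, so at most $n-1$ net values are negative, and each of them is at least $-\frac cn$. If $T\ge0$, the total tax is

$$\sum_i\max(0,w_i-T)\le\sum_i\max(0,w_i)-T=\sum_i\max(0,-w_i).$$

If $T<0$, it is $\sum_i\max(0,T-w_i)\le\sum_i\max(0,-w_i)$. In both cases it is at most $\frac{n-1}{n}c$. Equality holds for $\theta=(c,0,\dots,0)$. □

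**Proof of Lemma 1.**

(i) If the two minima differ, then there is a $\gamma$ strictly between $x_i$ and $\theta_i$ with $0<\gamma<c-S$. Let one later player announce $c-S-\gamma$ and the other later players announce 0. The project then takes place iff $x_i\ge\gamma$, while the coefficient of $f(x)$ in (2) is $\theta_i-\gamma$. So $x_i$ is strictly worse than $\theta_i$, contrary to optimality.

(ii) Suppose that $S+\theta_i\ge c$ for some player $i$ who is not last, and take the first such player. His predecessors are truthful, so $T\ge0$. By (i) we have $S+x_i\ge c$, so the project takes place. If there is no such player, then the first $n-1$ announcements are truthful. For the last player the coefficient of $f(x)$ in (2) is then $T$, so he brings about the decision $f(\theta)$.

(iii) The types of the players other than $\ell$ sum to less than $c$. This is clear if $T<0$, and if $0<T<w_\ell$ their sum is $\frac{n-1}{n}c+T-w_\ell<c$. So these players are truthful by (i). By (ii) and (1), player $\ell$ pays $e_\ell$. □

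**Proof of Lemma 2.**

(i) If a player other than $\ell$ announces $c$, then so does $\ell$. For every player the announcements of the others then sum to at least $c$, so by (1) nobody pays. The second claim is immediate from the definition of $s^*$.

(ii) By (i) we may assume that the players other than $\ell$ are truthful. Their announcements sum to $\frac{n-1}{n}c+T-w_\ell$.

*Case 1:* $T>0$, or $T=0$ and $w_\ell\le0$. Player $\ell$ announces $c$, so the others pay nothing. He pays $\max(0,w_\ell-T)=e_\ell$.

*Case 2:* $T<0$ and $e_\ell=0$, or $T=0$ and $w_\ell>0$. Player $\ell$ announces 0, and $T-w_\ell\le0$. All announcements together sum to at most $\frac{n-1}{n}c$, so the project is cancelled and nobody pays. □

**Proof of Lemma 3.** We have $T=Z+\sum_{i\in K}w_i$. The claim is trivial for $T=0$. Negating all net values negates $Z$, $a$ and $T$, and preserves the times and the exposures. So we may assume that $T>0$, in which case $e_i$ is a non-decreasing function of $w_i$. Let $B:=K\setminus R$.

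*Case 1:* $k=2$. Let $B=\{q\}$ and $R=\{r\}$. Since $2a=-Z$ and $q$ speaks first,

$$0\le(w_q-a)^2-(w_r-a)^2=(w_q-w_r)\,T.$$

Hence $w_r\le w_q$ and $e_r\le e_q$.

*Case 2:* $k\ge3$. Suppose that some $q\in B$ satisfies $e_q<e_r$ for all $r\in R$. Then every $r\in R$ satisfies $w_r>T>0$ and $w_r>w_q$. Since also $|w_r-a|\ge|w_q-a|$, we get $w_r>a$. Therefore, for all $r\in R$ and $j\in B$,

$$w_r-a\ge|w_j-a|\ge a-w_j,\qquad\text{that is,}\qquad w_r+w_j\ge2a.$$

We have $|B|=b$ and $|R|=k-b\ge b+1$. Match the members of $B$ with distinct members of $R$, and let $r_0\in R$ be unmatched. All net values in $R$ are positive, so

$$T\ge Z+2ab+w_{r_0}=w_{r_0}>T,$$

which is a contradiction. □

The proof of Theorem 2 uses two further lemmas. The first one is purely numerical.

**Lemma 4.** *Let $|K|=k\ge3$ and $\eta>0$. Let $g_i,h_i\ge0$ for $i\in K$, and suppose that one of these numbers is at least $3k\eta$. Then, possibly after exchanging the roles of $g$ and $h$, there is a non-empty set $P\subset K$ such that $|P|\le\lceil k/2\rceil$, $g_i+h_i>0$ for all $i\in P$, and*

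$$\sum_{i\in P}g_i-\sum_{i\in K\setminus P}h_i+\min_{i\in K\setminus P}h_i\ \ge\ \eta.\tag{3}$$

**Proof.** The empty set does not satisfy (3), so non-emptiness will be automatic. Put $m:=\lceil k/2\rceil$, $\sigma_i:=g_i+h_i$, $\sigma(P):=\sum_{i\in P}\sigma_i$ and $H:=\sum_{i\in K}h_i$. The left-hand side of (3) equals

$$\sigma(P)-H+\min_{i\in K\setminus P}h_i.$$

After exchanging $g$ and $h$ if necessary, we have $2H\le\sigma(K)$. Number the elements of $K$ so that $\sigma_1\ge\dots\ge\sigma_k$, and let $P_0:=\{1,\dots,m\}$. Note that $\sigma_1\ge3k\eta$.

If $\sigma(P_0)\ge H+\eta$, take $P:=\{i\in P_0:\sigma_i>0\}$. So assume that $\sigma(P_0)<H+\eta$. Then

$$\sigma(P_0)-\sigma(K\setminus P_0)=2\sigma(P_0)-\sigma(K)<2\eta.$$

For odd $k$ the left-hand side is at least $\sigma_1$, which is impossible. So $k=2m$, and the left-hand side is at least $\sigma_1-\sigma_k$. Hence $\sigma_i>\sigma_1-2\eta>0$ for all $i$.

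Let $R$ consist of $m$ elements with the largest $h_i$. Put $P:=K\setminus R$ and $\mu:=\min_{i\in R}h_i$. First,

$$\sigma(P)=\sigma(K)-\sigma(R)\ge2H-\sigma(P_0)>H-\eta.$$

Second, $m+1$ of the numbers $h_i$ are at most $\mu$ and the others are at most $\sigma_1$. So

$$(m-1)\sigma_1+(m+1)\mu\ \ge\ H\ >\ \sigma(P_0)-\eta\ \ge\ m\sigma_1-(2m-1)\eta.$$

As $\sigma_1\ge6m\eta$, this gives $(m+1)\mu>(4m+1)\eta$, and so $\mu>2\eta$. Thus $\sigma(P)-H+\mu>\eta$. □

Now fix a protocol and optimal strategies that balance the budget for all $\theta$. By Lemma 1(iii) the last player is never exposed. Consequently:

> $(\ast)$ In every run, as long as somebody is silent, some silent player is not exposed.

Put

$$\rho:=6n^2,\qquad Q:=\rho^{2n+2},\qquad M:=Q^n.$$

Until the end of the proof of Theorem 2 we measure net values in units of $\frac{c}{nM}$ and use only integers in $[-M,M]$. These correspond to types in $[0,\frac{2c}{n}]\subseteq[0,c]$. For an integer $\lambda\ge1$ let

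$$X_\lambda:=\{w\in\mathbb Z:\lambda<|w|\le M\}.$$

A ***position*** is an initial part of a run that is empty or ends with a reset, together with the net values of the players who have spoken. Let $Z$ now denote the sum of these net values. We call the position ***$\lambda$-open*** if $|Z|\le\lambda$ and, with the net values of the speakers fixed, the position is reached for every assignment of net values from $X_\lambda$ to the silent players.

**Lemma 5.** *Suppose that there is a $\lambda$-open position with $k\ge3$ silent players, where $Q\lambda\le M$. Then it can be continued, up to the next reset, to a $Q\lambda$-open position with $k'$ silent players, where $\lfloor k/2\rfloor+1\le k'<k$.*

**Proof.** Let $K$ be the set of silent players, and consider the schedule chosen at the given position. List the pairs $(i,w)\in K\times X_\lambda$ by the time of player $i$ with net value $w$, breaking ties first by $i$ and then by $w$. As long as this schedule is in force, the players speak in the order in which their pairs occur in the list.

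*Step 1: choosing a scale.* Let $(i,\varphi_i)$ be the first pair of player $i$ in the list. One of the $k+1$ disjoint intervals $(\lambda\rho^{2j},\lambda\rho^{2j+2}]$, where $0\le j\le k$, contains none of the $k$ numbers $|\varphi_i|$. Write it as $(\alpha,\rho^2\alpha]$ and put $A:=\rho\alpha$. Then $\lambda\le\alpha$ and

$$\lambda+k^2A+1\ \le\ \rho^2\alpha\ \le\ Q\lambda\ \le\ M.\tag{4}$$

Let $(p,v)$ be the first pair in the list with $|v|\ge A$. We say that $w$ is an *early* value of player $i$ if $(i,w)$ occurs in the list no later than $(p,v)$. Under the current schedule, players with early values speak before players with other values from $X_\lambda$.

*Step 2: every early value $w$ satisfies $|w|\le kA$.* It suffices to prove this for $v$. Suppose that $v>kA$, the case $v<-kA$ being symmetric. Then

$$(k-1)A\le Z+v+1\le2M\le(k-1)M.$$

So we can give the other $k-1$ silent players integer net values in $[-M,-A]$ with sum $-(Z+v+1)$. Give player $p$ the value $v$. By the choice of $(p,v)$ he speaks first. But $T=-1$, and the remaining players have net values below $-1$, so they are all exposed. This contradicts $(\ast)$.

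If player $i$ has an early value, then $\varphi_i$ is early, and so $|\varphi_i|\le kA\le\rho^2\alpha$. By the choice of $\alpha$ we conclude that

$$|\varphi_i|\le\alpha\quad\text{for every player $i$ who has an early value.}\tag{5}$$

*Step 3: constructing the types.* Let $g_i$ be the largest positive early value of player $i$, and let $h_i$ be the largest absolute value of a negative early value of player $i$. In either case take 0 if there is no such value. One of these numbers is $|v|\ge A\ge6k^2\alpha$, so Lemma 4 applies with $\eta:=2k\alpha$. We may assume that it yields (3) without exchanging $g$ and $h$, since otherwise the construction below applies with all signs reversed. Let $P$ be the resulting set and $R:=K\setminus P$.

Each $i\in P$ has an early value. Put $w_i:=g_i$ if $g_i>0$, and $w_i:=\varphi_i$ otherwise. Then $w_i$ is early, and $w_i\ge g_i-\alpha$ by (5).

For $i\in R$ put $w_i:=-\max(h_i,\alpha)-1$. This value belongs to $X_\lambda$, is not early, and satisfies $w_i\le-2$ and $h_i<|w_i|\le h_i+2\alpha$.

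Since $Z\ge-\alpha$ and $P$ is non-empty, the total $T=Z+\sum_{i\in K}w_i$ satisfies

$$T\ \ge\ \sum_{i\in P}g_i-\sum_{i\in R}h_i-2k\alpha\ \ge\ -\min_{i\in R}h_i\ >\ \max_{i\in R}w_i,$$

where the second inequality is (3).

If $T<0$, then all players in $R$ are exposed. If $T\ge0$, lower the net value of one member of $R$ by $T+1$. The total becomes $-1$, so again all players in $R$ are exposed. The lowered value is not early. Its absolute value is at most $Z+\sum_{i\in P}w_i+1\le\lambda+k^2A+1$, so by (4) it belongs to $X_\lambda$.

*Step 4: the reset.* Run the protocol with these net values. The given position is reached, because it is $\lambda$-open. Until the next reset the members of $P$ speak before those of $R$. If none of the next $|P|-1$ announcements were followed by a reset, then after $|P|$ announcements the set of silent players would be $R$, contrary to $(\ast)$. So the next reset comes after $j$ announcements, all made by members of $P$, where $1\le j\le\lceil k/2\rceil-1$. This leaves $k'=k-j\ge\lfloor k/2\rfloor+1$ silent players.

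It remains to show that the new position is $Q\lambda$-open. By Step 2 and (4), the sum of the net values of all speakers has absolute value at most $\lambda+k^2A\le Q\lambda$. Now give the $k'$ silent players arbitrary values from $X_{Q\lambda}$. These values lie in $X_\lambda$, so the old position is reached. By Step 2 none of them is early. So the same $j$ players speak next, in the same order, and produce the same history. Hence the new position is reached as well. □

**Proof of Theorem 2.** For $n=2$ there is nothing to prove. For $n\ge3$, start from the empty position, which is 1-open, and apply Lemma 5 as long as at least three players are silent. There are at most $n-2$ applications, so the condition $Q\lambda\le M=Q^n$ always holds. The process ends with exactly two silent players.

Each application accounts for one reset and satisfies $k'-1\ge\lfloor k/2\rfloor\ge(k-1)/2$. If there are $r$ applications, then $1\ge(n-1)/2^r$. So some run contains at least $\lceil\log_2(n-1)\rceil$ resets in addition to the initial schedule. □

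**Proof of Theorem 3.** Let $m:=2^{r-2}+1$. If $n\le m$, use Theorem 1. Otherwise start with the schedule $\tau_i(\theta_i):=\theta_i$, and reset when $m$ players are silent. From then on use the halving protocol, which needs $1+\log_2(m-1)=r-1$ further schedules. Efficiency follows as in Theorem 1.

By Lemma 2(i) we may assume that the first $n-1$ announcements are truthful. Let $K$ be the set of silent players at the first reset. By Lemma 3 the last player $\ell$ satisfies $e_\ell=\min_{i\in K}e_i$.

*Case 1:* $T\le0$. The set $K$ contains a player with the highest type, so $e_\ell=0$ and nobody pays.

*Case 2:* $T>0$. Every net value is at least $-\frac cn$, so $\sum_{i\in K}w_i<T+c$. Hence some $i\in K$ satisfies $w_i-T<\frac{T+c}{m}-T<\frac cm$. By Lemma 2(ii) the total tax is at most $e_\ell<\frac cm$. □

**Proof of Theorem 4.** Suppose that the worst-case tax is below $\frac{n-1}{n}c$. Choose $\varepsilon\in(0,\frac cn)$ such that it is below $(n-1)(\frac cn-\varepsilon)$. We first establish the following claim.

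> $(\ast\ast)$ If $\theta_1\ge c-\varepsilon$, $\sum_{j\ge2}\theta_j\le\varepsilon$ and $T\ne0$, then player 1 is last iff $T<0$.

Suppose that $T>0$ and player 1 is last. By Lemma 1(iii) he pays

$$w_1-T=\frac{n-1}{n}c-\sum_{j\ge2}\theta_j\ge(n-1)\Big(\frac cn-\varepsilon\Big).$$

Suppose next that $T<0$ and player 1 is not last. By Lemma 1 he is truthful and the project is cancelled. By (1), each of the other $n-1$ players pays at least $\theta_1-\frac{n-1}{n}c\ge\frac cn-\varepsilon$. Both situations contradict the choice of $\varepsilon$, which proves $(\ast\ast)$.

(i) Let $\theta_1:=c-\frac\varepsilon2$ and $\theta_j:=0$ for $j\ge4$. By $(\ast\ast)$ player 1 is last both for $(\theta_2,\theta_3)=(\frac\varepsilon3,0)$ and for $(\theta_2,\theta_3)=(0,\frac\varepsilon3)$. There is only one schedule, so whether a player precedes player 1 depends only on their two types. Hence player 1 is also last for $(\theta_2,\theta_3)=(\frac\varepsilon3,\frac\varepsilon3)$. But then $T>0$, contrary to $(\ast\ast)$.

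(ii) Suppose that there are $L$ possible times. Take an integer $N>n!\,L^{n-1}$ and put $\delta:=\varepsilon/(nN)$. For $y=(y_2,\dots,y_n)\in\{1,\dots,N\}^{n-1}$ define $\theta(y)$ by

$$\theta_1:=c-\delta\Big(\frac12+\sum_{j\ge2}y_j\Big),\qquad\theta_j:=\delta y_j\quad(j\ge2).$$

Here $T=-\delta/2$, so player 1 is last by $(\ast\ast)$. Let $j$ be the last but one speaker. The *record* of $y$ consists of

- the order of the speakers,
- the coordinates of $y$ other than $y_j$, and
- for each of the first $n-1$ announcements, the time of player $j$ under the schedule then in force.

There are at most $n!\,N^{n-2}L^{n-1}<N^{n-1}$ records. So two distinct vectors $y$ and $y'$ have the same record. They have the same last but one speaker $j$ and differ only in his coordinate, say $y_j<y'_j$.

In both runs the first $n-2$ speakers are the same and have the same types. By induction they produce the same history. So the two runs use the same schedules for the first $n-1$ announcements.

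Now modify $\theta(y)$ by giving player $j$ the type $\delta y'_j$. His time under each of these schedules does not change. By induction again, the players speak in the same order as for $\theta(y)$, so player 1 is last. But the modified types satisfy the conditions of $(\ast\ast)$ with $T\ge\delta/2>0$, which is a contradiction. □
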